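# Approximation Algorithms and Their Limits for Reliable Facility Location with Pairwise Disruption Information

Claude

*Autonomous unpublished manuscript*

This paper considers distributionally robust uncapacitated facility location with metric transportation costs, where the disruption probabilities of single sites and of pairs of sites lie in given intervals. Suppose that the intervals have a fixed relative slack (upper bounds alone qualify) and that each pairwise upper bound is at least half the product of the two marginal ones. For points in the plane or on a sphere, we give a constant-factor approximation algorithm. Its running time is polynomial in the input size and in $1/u_{\min}$, where $u_{\min}$ is the smallest positive upper bound. In time polynomial in the input size alone, the ratio is $O(\log\log(4/u_{\min}))$, and this order is optimal unless P = NP. In general metrics, both ratios grow by a factor logarithmic in the number of points.

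The algorithm rests on two structural results that hold under the same assumptions. A closed formula gives the worst-case expected cost up to a factor of the order of a padding parameter of the metric, and this order is exact for every metric. Up to a factor of the same order, a design with $s$ facilities needs only $s-1$ of its cross moments. We also obtain design-dependent guarantees for arbitrary pairwise bounds with slack, and for exact independence of selected pairs when the marginals are at most $1/5$. Under standard complexity assumptions, the constant ratio is lost if triples are allowed or if either assumption on the intervals is dropped.

*Key words:* Reliable facility location, Distributionally robust optimization, Cross moments, Approximation algorithms, Padded decompositions

## 1. Introduction

In the reliable uncapacitated facility location problem (RUFLP), a planner opens facilities before learning which of them will be disrupted. Each customer then uses the nearest surviving facility, or pays a penalty if none survives. A backup facility is useful only when it survives the event that closes the primary one. The quality of a design therefore depends on joint disruption probabilities, about which historical records give only partial information.

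Lu et al. (2015) protect against the worst distribution with given marginal probabilities. That distribution has a closed form, but it makes all disruptions as strongly correlated as possible, however distant the sites are. Li et al. (2022) introduce a general model that also accepts cross moments, and they solve it exactly by cutting planes and column generation. In their experiments, ignoring the independence of a few distant pairs raises the worst-case cost by as much as 56%. The added information has a computational price: the closed form disappears, and evaluating a single design is NP-hard.

Their work leaves two questions. Can a model with cross moments be solved efficiently with a performance guarantee? And why is a small amount of correlation information enough? This paper addresses both for metric transportation costs and information about single sites and pairs. The pairwise bounds need not follow any spatial pattern.

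Our principal setting, called case (A) below, has two assumptions. The probability intervals have a fixed relative slack, and each pairwise upper bound is at least half the product of the marginal ones. The guarantees involve a padding parameter $\beta$ of the metric. It is at most 6 for planar Euclidean and great circle distances, and at most logarithmic in the number of points in general. The contributions are the following.

- **A closed form.** In case (A), an explicit formula gives the worst-case expected cost of every design within a factor $O(\beta)$. For every metric, the worst error of the formula is $\Omega(\beta)$ (Theorem 1).
- **The amount of information needed.** In case (A), a design with $s$ facilities has a set of at most $s-1$ cross moments, forming a forest, that determines its worst-case cost within a factor $O(\beta)$ when combined with the marginals (Theorem 2).
- **An approximation algorithm.** In case (A), we obtain ratio $O(\beta)$ in time polynomial in the input size and $1/u_{\min}$. In polynomial time we obtain $O(\beta\log\log(4/u_{\min}))$ (Theorem 3).
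- **Limits.** Even on a line, the double logarithm is necessary for polynomial time, bounds on triples rule out a constant ratio, and neither assumption of case (A) can be dropped. These results use standard complexity assumptions (Theorem 4).

The three positive results extend to two further settings, with an extra factor that grows linearly with the sum of the marginal bounds over the open facilities. One is arbitrary pairwise bounds with slack. The other is the ambiguity set in the main robust experiment of Li et al. (2022), which has exact marginals of at most $1/5$ and exactly independent pairs. To our knowledge, these are the first approximation guarantees for the RUFLP with cross moment ambiguity. Our constants are large and have not been optimized.

Section 2 discusses earlier work. Section 3 gives the model and the two structural results. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 the remaining questions. All proofs are in the appendices.

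## 2. Literature Review

### 2.1. On Reliable Facility Location

Snyder and Daskin (2005) and Cui et al. (2010) study independent disruptions. Shen et al. (2011) give a constant-factor approximation for independent disruptions with a common probability. Li et al. (2013) generate correlation through independently failing supporting stations. Our nearly worst distributions are built from common shocks of a similar kind, although here the shocks come out of the analysis and are not assumed.

The closest works are Lu et al. (2015) and Li et al. (2022). With marginal information alone, our formula is exact and restates the result of Lu et al. (2015). The design problem is then a priority facility location problem (Ravi and Sinha 2004), for which constant ratios are known (Mahdian 2004). With cross moments, reliability belongs to pairs of facilities. This brings in the structure of set cover with pairs (Hassin and Segev 2005).

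### 2.2. On Probability Bounds and Robust Approximation

Hunter (1976) bounds the probability of a union using the pairwise probabilities on a spanning tree. Ramachandra and Natarajan (2022) show that this bound is tight under pairwise independence. For general pairwise data, Kaski et al. (2026) prove that the best bounds on a union are NP-hard to compute, even when the data are known to be consistent. These results concern one event. In the RUFLP, one distribution must make many overlapping events likely together.

Approximation algorithms for distributionally robust problems are known for marginal information (Agrawal et al. 2010) and for balls around a sampled distribution (Linhares and Swamy 2019). Foussoul and Goyal (2024) use hierarchical partitions to obtain a polylogarithmic ratio for a robust newsvendor problem on a metric with uncorrelated demands. The location and inventory models in these papers have uncertain demand, and their facilities do not fail.

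### 2.3. On the Techniques

Theorem 1 uses padded decompositions (Klein et al. 1993, Bartal 1996, Gupta et al. 2003), with a scale that varies from point to point as in Lee and Naor (2005). The algorithm begins with filtering and clustering in the manner of Shmoys et al. (1997). It enlarges separated balls into a laminar family, an idea used by Hajiaghayi et al. (2014). Its polynomial-time version uses the rounding of Garg et al. (2000). Paying only the logarithm of the depth of a hierarchy also gives the double logarithm in Abbasi et al. (2022).

## 3. Model Formulation

Let $I$ be the customers, $J$ the candidate sites, and $c$ a metric on $V=I\cup J$. Distinct points may share a location. Write $B(v,r)$ for the closed ball in $V$. Customer $i$ has demand $d_i\ge0$ and unit penalty $c_{i0}\ge\max_{j\in J}c(i,j)$, as in Li et al. (2022). Site $j$ has opening cost $f_j\ge0$, and $f(S)=\sum_{j\in S}f_j$. All input numbers are rational.

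Given a design $S\subseteq J$ and a disrupted set $D$, the unit cost of customer $i$ is
$$
Q_i(S,D)=\min\big(\{c_{i0}\}\cup\{c(i,j):j\in S\setminus D\}\big).
$$
A *certificate* is a set $T$ of one or two sites. The ambiguity set $P$, assumed nonempty, contains the distributions of $D\subseteq J$ such that
$$
\underline u_T\le \operatorname{Prob}(T\subseteq D)\le u_T\qquad\text{for every certificate }T.
$$
An unconstrained certificate has the interval $[0,1]$. We write $u_j$ and $u_{jk}$ for the upper bounds, $u_{\min}$ for the smallest positive one (1 if there is none), and $\mu(S)=\sum_{j\in S}u_j$. The problem is
$$
\min_{S\subseteq J}\ f(S)+W(S),\qquad W(S)=\max_{\boldsymbol p\in P}\ \mathbb E_{\boldsymbol p}\Big[\sum_{i\in I}d_iQ_i(S,D)\Big]. \tag{1}
$$
This is the model of Li et al. (2022), with metric costs and with each piece of information describing the disruption of at most two sites.

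We say that $P$ has *slack* $\delta\in(0,1]$ if some $\boldsymbol p^0\in P$ satisfies $\underline u_T\le(1-\delta)\boldsymbol p^0(T\subseteq D)$ for all $T$. We consider three cases.

- **Case (A).** $P$ has slack $\delta$, and $u_{jk}\ge u_ju_k/2$ for all pairs. If all lower bounds are zero, one can take $\delta=1$. Another example is given by intervals of relative half-width $\delta$ around the moments of any distribution with nonnegative pairwise correlations.
- **Case (B).** $P$ has slack $\delta$, and the upper bounds are arbitrary.
- **Case (C).** The marginals are given exactly and are at most $1/5$. Each pair is either exactly independent or unconstrained. The ambiguity sets in Table 2 of Li et al. (2022) have this form. The cross moment designs reported there open at most seven facilities, so they have $\mu(S)\le1.4$.

### 3.1. A Closed Form for the Worst-Case Cost

Customer $i$ pays more than $r$ only if every open facility in $B(i,r)$ is disrupted. Each open certificate in that ball bounds the probability of this event. Hence $W(S)\le U(S)$, where
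$$
U(S)=\sum_{i\in I}d_i\int_0^{c_{i0}}\min\{u_T:T\subseteq S\cap B(i,r)\}\,dr \tag{2}
$$
and an empty minimum equals 1. Formula (2) treats each customer and radius separately, and it uses only one bound for each. How much this loses depends on the metric.

**Definition 1.** The *padding parameter* is the least $\beta\ge1$ with the following property. For every $0<\Delta<\operatorname{diam}V$, there are weights $y_X\ge0$ on the nonempty sets $X\subseteq V$ of diameter at most $\Delta$ such that
$$
\sum_{X\ni v}y_X\le1,\qquad \sum_{X\ni v}y_X\,c(v,V\setminus X)\ge\frac{\Delta}{\beta}\qquad\text{for all }v\in V. \tag{3}
$$

Appendix B.1 shows that $\beta\le6$ in the Euclidean plane and on a sphere. Known results give $\beta=O(1)$ for planar networks and for bounded doubling dimension, and $\beta=O(\log|V|)$ for every metric. Put
$$
\gamma(S)=\begin{cases}
30\beta/\delta&\text{in case (A)},\\
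24\beta(1+\mu(S))/\delta&\text{in case (B)},\\
180\beta(1+5\mu(S))&\text{in case (C)}.
\end{cases}
$$

**Theorem 1.** *In cases (A)–(C), every design satisfies*
$$
W(S)\le U(S)\le\gamma(S)W(S).
$$
*Conversely, on every finite metric, the supremum of $U(S)/W(S)$ over instances of case (A) with $\delta=1$ is at least $\beta/2$.*

The proof is in Appendix A.1. It constructs one distribution that is nearly worst for all customers together. In the plane, that distribution is built from circular shocks, and rarer shocks have larger footprints.

### 3.2. The Value of a Few Cross Moments

Define $\operatorname{rad}(v,T)=\max_{j\in T}c(v,j)$. For a set $E$ of pairs, let $W_E$ denote the worst-case cost after the constraints on all pairs outside $E$ are discarded.

**Theorem 2.** *For every design $S$, one can compute in polynomial time a forest $E$ on $S$ with the following property. For each pair $e\subseteq S$, there is $e'\in E$ such that*
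$$
u_{e'}\le u_e,\qquad \operatorname{rad}(v,e')\le9\operatorname{rad}(v,e)\quad\text{for all }v\in V.
$$
*In cases (A)–(C), it follows that $W(S)\le W_E(S)\le9\gamma(S)W(S)$.*

The proof is in Appendix A.2, and Appendix B.2 shows that $|S|-1$ pairs can be necessary.

Take $E$ to be the forest of an optimal design $S^*$, and let $S'$ minimize $f+W_E$. Then
$$
f(S')+W(S')\le f(S^*)+W_E(S^*)\le9\gamma(S^*)\big(f(S^*)+W(S^*)\big).
$$
Thus a number of cross moments linear in the number of *open* facilities is enough to produce an approximately optimal design. This gives a precise form to the observation of Li et al. (2022). The forest depends on the design and on the bounds, so the theorem does not say which pairs to measure in advance.

## 4. The Hub-and-Star Algorithm

By Theorem 1, it suffices to minimize $f+U$ approximately. We first rewrite $U$.

Let $1=\theta_0>\theta_1>\dots>\theta_L=0$ list the distinct numbers among $0$, $1$ and the upper bounds, and put $w_l=\theta_{l-1}-\theta_l$. The *level* $\ell(T)$ of a certificate is defined by $u_T=\theta_{\ell(T)}$, so that $u_T=\sum_{l>\ell(T)}w_l$. Let
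$$
\rho_l(v,S)=\min\{\operatorname{rad}(v,T):T\subseteq S,\ \ell(T)\ge l\},
$$
with value $\infty$ if there is no such certificate. When finite, $\rho_l(\cdot,S)$ is 1-Lipschitz and $\rho_l(i,S)\le c_{i0}$. The integrand in (2) is the sum of $w_l$ over the levels with $r<\rho_l(i,S)$. Therefore
$$
U(S)=\sum_{i\in I}\sum_{l=1}^{L}d_iw_l\min\{c_{i0},\rho_l(i,S)\}. \tag{4}
$$

Each customer thus wants a nearby open certificate at each level. The difficulty is that a pair is useful only when both of its sites are open, while one site can belong to many useful pairs. Theorem 2 lets us keep only a forest of pairs, and a forest splits into stars that use each site at most twice. The algorithm clusters the demand so that each star interacts with at most $L$ demand nodes, arranged along a path in a tree.

Write $\lceil t\rceil_2$ for the least integer power of 2 that is at least $t>0$, and put $\lceil0\rceil_2=0$.

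**Algorithm HS** (with an integer parameter $b\ge2$)

**Step 0 (Rounding).** Round every positive upper bound down to a power of $1/b$, and use the rounded bounds in all the steps. For each $L^*\ge1$ that is the level of some certificate, run Steps 1–4. Among the resulting designs and the empty design, return one that minimizes $f+U$.

**Step 1 (Relaxation).** A *request* is a pair $q=(i,l)$ with $i\in I$ and $1\le l\le L^*$. Its weight is $a_q=d_iw_l$. With $T$ ranging over the certificates of level at least $l$, solve
$$
\begin{aligned}
\min_{x,z\ge0}\quad&\sum_jf_jx_j+\sum_{q=(i,l)}a_q\sum_T\operatorname{rad}(i,T)z_{qT}\\
\text{s.t.}\quad&\sum_Tz_{qT}=1\quad\forall q,\qquad\sum_{T\ni j}z_{qT}\le x_j\quad\forall q,j.
\end{aligned} \tag{5}
$$
Put $r_q=\lceil2\sum_T\operatorname{rad}(i,T)z_{qT}\rceil_2$. Let $T_q$ be a cheapest certificate of level at least $l$ in $B(i,r_q)$, and put $s_q=\lceil f(T_q)\rceil_2$.

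**Step 2 (Hubs).** Process the requests $q=(i,l)$ by decreasing $s_q$, breaking ties by increasing $r_q$.

- If no hub lies within distance $2r_q$ of $i$, create a hub $h$ at $i$, assign $q$ to it, and set $R_h=r_q$.
- Otherwise, assign $q$ to a hub $h$ that maximizes $\min\{R_h,r_q\}-c(i,h)/2$ over all existing hubs. Replace $R_h$ by $\max\{R_h,r_q\}$.

At the end, let $\ell_h$ be the highest level of a request assigned to $h$. For each hub, choose one assigned request $q$ of that level and open $T_q$. Call the union of these certificates $S_0$.

**Step 3 (Zones).** A *node* is a pair $\nu=(h,l)$ with $1\le l\le\ell_h$. Its weight $a_\nu$ is the total weight of the level-$l$ requests assigned to $h$. Let $\sigma_\nu$ be the distance from $h$ to the nearest other hub $h'$ with $\ell_{h'}\ge l$, or $\infty$ if there is none. In increasing order of level, define the *zone* $Z_\nu$ as the union of $B_\nu=B(h,\sigma_\nu/6)$ and all zones of lower level that meet $B_\nu$.

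**Step 4 (Stars).** Solve the following *star problem*, exactly or approximately. Buying a center $j\in J$ costs $f_j$. Once $j$ is bought, a link $(j,k)$ with $k\in J$ can be bought at cost $f_{jk}$, where $f_{jk}=f_k$ for $k\ne j$ and $f_{jj}=0$. Each node $\nu=(h,l)$ is served in one of two ways:

- by default, at cost $a_\nu\rho_l(h,S_0)$;
- by a bought link $(j,k)$ with $j\in Z_\nu$ and $\ell(\{j,k\})\ge l$, at cost $a_\nu\operatorname{rad}(h,\{j,k\})$.

The objective is the total purchase and service cost. The design consists of $S_0$, the bought centers, and the ends of the bought links.

**Theorem 3.** *For any metric and any upper bounds, Algorithm HS can be implemented deterministically with either of the following guarantees.*

*(i) It has ratio $\lambda=5524\,b$ for minimizing $f+U$, and its running time is $u_{\min}^{-\log_b3}$ times a polynomial in the input size.*

*(ii) It has ratio $\lambda=O(\log\log(4/u_{\min}))$ for minimizing $f+U$, and it runs in polynomial time.*

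*In cases (A)–(C), the returned design $S$ consequently satisfies*
$$
f(S)+W(S)\le\lambda\,\gamma(S')\big(f(S')+W(S')\big)\qquad\text{for every design }S'.
$$

The proof is in Appendix A.3. In case (A) with fixed slack, in the plane or on a sphere, part (i) is a constant-factor approximation for problem (1). If the bounds are estimated from $N$ records and every positive bound is at least $1/N$, the running time is polynomial in the input size and $N$. A larger constant $b$ makes the exponent of $1/u_{\min}$ as small as desired. The algorithm does not need to know $\beta$, $\delta$ or $\boldsymbol p^0$.

## 5. Limits of Approximation

The next theorem shows that the restrictions on the information and on the running time reflect properties of the problem. Gap-ETH is the hypothesis that, for some $\eta>0$, satisfiable 3-SAT formulas cannot be distinguished in subexponential time from formulas in which every assignment violates an $\eta$ fraction of the clauses.

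**Theorem 4.** *Fix $\varepsilon>0$. The following statements hold for problem (1) even when all points lie on a line. The ratios in (i) and (ii) refer to sufficiently small $u_{\min}$.*

*(i) In case (A) with $\delta=1$, no polynomial-time algorithm has ratio $(1-\varepsilon)\ln\ln(1/u_{\min})$, unless P = NP.*

*(ii) Suppose that upper bounds may also be placed on triples. Under Gap-ETH, for any function $g$, no algorithm with running time $g(u_{\min})$ times a polynomial has ratio $(\ln(1/u_{\min}))^{1/4-\varepsilon}$. This holds even if all lower bounds are zero and every upper bound is at least the product of its marginal bounds.*

*(iii) If the condition $u_{jk}\ge u_ju_k/2$ is dropped from case (A), no polynomial-time algorithm has ratio $|I|^{1/2-\varepsilon}$, unless NP = ZPP. This holds even with $\delta=u_{\min}=1$.*

*(iv) If the slack condition is dropped from case (A), no polynomial-time algorithm has ratio $2^{|J|}$, unless P = NP. This holds even with $u_{jk}\ge u_ju_k$ and $u_{\min}\ge1/64$.*

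The proof is in Appendix A.4. Theorems 3(ii) and 4(i) together determine the polynomial-time approximability of case (A), for fixed $\delta$ and bounded $\beta$, up to a constant factor. Theorems 3(i) and 4(ii) separate second-order from third-order information.

## 6. Conclusions

Cross moments make the worst-case cost of a facility network NP-hard to compute. In the plane or on a sphere, under the assumptions of case (A), this cost is nevertheless within a constant factor of a simple formula. Up to another constant, the formula depends only on a forest of cross moments, and it can be minimized in time polynomial in the input size and $1/u_{\min}$.

Three questions remain. First, our constants are far too large to certify practical solutions, and it would be useful to reduce them. Second, the factor $\beta$ is necessary for formula (2), but we have not shown it to be necessary for every algorithm. Third, the guarantee in case (C) weakens as the expected number of disrupted open facilities grows. Large networks with exactly independent pairs may require a formula that also uses variance bounds.

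## Appendix A: Proofs of Theorems

### A.1. Proof of Theorem 1

The inequality $W\le U$ was shown in Section 3.1. Fix $S$, and use the levels of Section 4 without rounding.

**Lemma 1.** *There is a finite set $\Omega$ of shocks, with footprints $X_\omega\subseteq V$ and rates $\pi_\omega\in[0,1/6]$, and there are subsets $\Omega_i\subseteq\Omega$ for $i\in I$, such that:*

*(a) $\sum_{\omega:T\subseteq X_\omega}\pi_\omega\le u_T/2$ for every certificate $T\subseteq S$;*

*(b) $\sum_{\omega\in\Omega_i}\pi_\omega\le1/6$ for every customer $i$;*

*(c) $\sum_id_i\sum_{\omega\in\Omega_i}\pi_\omega Q_i(S,X_\omega)\ge U(S)/(24\beta)$.*

*Proof.* We create shocks separately for each level $l$. If $S$ has no certificate of level at least $l$, create one shock with footprint $V$ and rate $w_l/6$, and put it in every $\Omega_i$.

Otherwise, write $\rho=\rho_l(\cdot,S)$. For each customer with $\rho(i)>0$, let $s(i)$ be the integer $s$ with $2^{s+1}<\rho(i)\le2^{s+2}$. Then $2^s<\operatorname{diam}V$, so there are weights $y^s$ satisfying (3) with $\Delta=2^s$. Create a shock for each pair $(s,X)$ such that $y^s_X>0$ and $X$ contains a customer $i$ with $s(i)=s$. It has footprint $X$ and rate $w_ly^s_X/6$, and it belongs to $\Omega_i$ for every such customer.

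Such a footprint lies in $B(i,2^s)$, and $2^s<\rho(i)$. It therefore contains no certificate of $S$ of level at least $l$. By the Lipschitz property, each of its points $j$ satisfies $2^s<\rho(j)\le5\cdot2^s$. For a given $j$, at most three integers $s$ satisfy these inequalities.

In both situations, the level-$l$ shocks containing a given site have total rate at most $w_l/2$. A certificate $T\subseteq S$ lies in a level-$l$ footprint only if $l>\ell(T)$. Summing over these levels gives (a).

The level-$l$ shocks in $\Omega_i$ have total rate at most $w_l/6$, which gives (b).

For (c), the shock with footprint $V$ contributes $w_lc_{i0}/6$ to the inner sum for customer $i$. Every other footprint $X$ leaves $S\setminus X$ nonempty, so $Q_i(S,X)\ge c(i,V\setminus X)$. By (3), when $\rho(i)>0$, level $l$ contributes at least
$$
\frac{w_l}{6}\cdot\frac{2^{s(i)}}{\beta}\ge\frac{w_l\rho(i)}{24\beta}.
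$$
Now (c) follows from (4). $\square$

**Case (A).** Activate the shocks independently with probabilities $\pi_\omega$. Let $D$ be the set of sites of $S$ that lie in an active footprint, and call its distribution $\boldsymbol g$.

By (a), $\boldsymbol g(j\in D)\le u_j/2$. Two sites are disrupted together only through one common shock or through two distinct shocks. Thus
$$
\boldsymbol g(\{j,k\}\subseteq D)\le\frac{u_{jk}}2+\frac{u_ju_k}4\le u_{jk}.
$$
By (b), each $\omega\in\Omega_i$ is the only active member of $\Omega_i$ with probability at least $5\pi_\omega/6$. These events are disjoint, and $Q_i(S,D)$ is nondecreasing in $D$. By (c), the expected cost under $\boldsymbol g$ is at least $5U(S)/(144\beta)\ge U(S)/(30\beta)$.

The mixture $\delta\boldsymbol g+(1-\delta)\boldsymbol p^0$ satisfies the upper bounds because both of its components do. It satisfies the lower bounds by the definition of slack. Hence $W(S)\ge\delta U(S)/(30\beta)$.

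**Case (B).** Write $\mu=\mu(S)$. For each shock whose footprint meets $S$, choose $D=S\cap X_\omega$ with probability $\pi_\omega/(1+\mu)$, these choices being mutually exclusive. By (a) for singletons, their total probability is at most $1/2$. Otherwise choose $D=\emptyset$.

All upper bounds hold by (a). The shocks of $\Omega_i$ that miss $S$ have $Q_i(S,X_\omega)=Q_i(S,\emptyset)$, and by (b) their total rate is less than the probability of $D=\emptyset$. So (c) shows that the expected cost is at least $U(S)/(24\beta(1+\mu))$. Mix with $\boldsymbol p^0$ as before.

**Case (C).** Here $u_{jk}\in\{u_ju_k,1\}$, so the distribution $\boldsymbol g$ from case (A) satisfies all upper bounds. We complete it to a distribution with the exact moments.

Start with the singletons of $S$, and merge two groups whenever their union has $\mu$-value at most $1/5$. At the end, at most one group has $\mu$-value at most $1/10$. Adding empty groups if necessary, we obtain an even number $m$ of groups with $2\le m\le10\mu(S)+2$.

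Put $\tau=1/(3m)\le1/6$. For $j\in S$, and for pairs in $S$ that are required to be independent, define $p_j$ and $\eta_{jk}$ by
$$
p_j=\frac{u_j-\tau\boldsymbol g(j\in D)}{1-\tau},\qquad
(1+\eta_{jk})p_jp_k=\frac{u_ju_k-\tau\boldsymbol g(\{j,k\}\subseteq D)}{1-\tau}.
$$
Set $\eta_{jk}=0$ if $u_ju_k=0$ or if the pair is unconstrained. We have $u_j\le p_j\le u_j/(1-\tau)$, and the last fraction lies between $u_ju_k$ and $u_ju_k/(1-\tau)$. Hence $(1-\tau)^2\le1+\eta_{jk}\le1/(1-\tau)$, so $|\eta_{jk}|\le2\tau$. Let $\eta'_{jk}=\eta_{jk}$ within a group and $\eta'_{jk}=(m-1)\eta_{jk}$ across groups. Then $|\eta'_{jk}|\le1$.

Choose a uniformly random perfect matching of the groups. Independently for each union $Y$ of two matched groups, choose the disrupted subset of $Y$ as follows:

- it is the pair $\{j,k\}$ with probability $(1+\eta'_{jk})p_jp_k$;
- it is the singleton $\{j\}$ with probability $p_j-\sum_{k\in Y\setminus\{j\}}(1+\eta'_{jk})p_jp_k$;
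- otherwise it is empty.

Since $\sum_{j\in Y}p_j\le12/25$, the listed probabilities are nonnegative and their sum is less than 1. Call the resulting distribution $\boldsymbol g'$. Its marginals are $p_j$. Two given groups are matched with probability $1/(m-1)$, so every pair has joint probability $(1+\eta_{jk})p_jp_k$.

It follows that $\tau\boldsymbol g+(1-\tau)\boldsymbol g'$ has exactly the required moments on $S$. Disrupt each site outside $S$ independently with probability $u_j$. The result belongs to $P$, and so
$$
W(S)\ge\frac{\tau U(S)}{30\beta}\ge\frac{U(S)}{180\beta(1+5\mu(S))}.
$$

**The converse.** Since $U\ge W$, we may assume $\beta>2$. Fix $1\le\beta'<\beta$, and choose $\Delta$ for which (3) is infeasible with $\beta'$. By the minimax theorem, there is a probability vector $(d_v)_{v\in V}$ such that
$$
M:=\max_y\sum_vd_v\sum_{X\ni v}y_Xc(v,V\setminus X)<\Delta/\beta',
$$
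where $y$ ranges over the weights satisfying the first condition in (3).

Take $I=J=S=V$, demands $d_v$, penalties $\operatorname{diam}V$, and zero lower bounds. Put $u_j=p$ for all sites. Put $u_{jk}=p^2$ if $c(j,k)>\Delta$, and leave the other pairs unconstrained. A ball of radius $\Delta/2$ contains no constrained pair, so $U(S)\ge p\Delta/2$.

Under any distribution in $P$, the set $D$ has diameter greater than $\Delta$ with probability at most $|V|^2p^2$. On the other nonempty sets, the weights $y_X=\operatorname{Prob}(D=X)/p$ satisfy the first condition in (3). Therefore
$$
W(S)\le pM+|V|^2p^2\operatorname{diam}V,
$$
which is less than $p\Delta/\beta'$ for small $p$. Letting $\beta'$ tend to $\beta$ completes the proof. $\square$

### A.2. Proof of Theorem 2

For a pair $e=\{j,k\}$, put $\|e\|=c(j,k)$ and
$$
N(e,t)=\{v\in V:\min\{c(v,j),c(v,k)\}\le t\|e\|\}.
$$
Scan the pairs of $S$ by nondecreasing $u_e$. Keep $e$ unless both ends of an earlier kept pair lie in $N(e,4)$. Let $E$ be the set of kept pairs.

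If $e$ is kept, take $e'=e$. If it is rejected because of $e'$, then $u_{e'}\le u_e$. Since $\|e\|\le2\operatorname{rad}(v,e)$, we also have
$$
\operatorname{rad}(v,e')\le\operatorname{rad}(v,e)+4\|e\|\le9\operatorname{rad}(v,e).
$$

To show that $E$ is a forest, we prove the following by induction on the number of pairs: *a connected set $F\subseteq E$ with earliest pair $e$ is a tree, and all its sites lie in $N(e,1)$.*

This is clear if $F=\{e\}$. Otherwise, let $F'$ be a connected component of the remaining pairs, and let $e'$ be its earliest pair. By induction, $F'$ is a tree inside $N(e',1)$. It contains an end of $e$, because $F$ is connected.

Since $e'$ was kept after $e$, some end of $e$ lies outside $N(e',4)$. Thus $F'$ contains exactly one end of $e$, and $\|e\|>3\|e'\|$. The set $N(e',1)$ has diameter at most $3\|e'\|$, so every site of $F'$ is within $\|e\|$ of that end. This holds for each component, which proves the claim.

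Finally, let $U_E$ be formula (2) with the pairs outside $E$ unconstrained. Its integrand at radius $r$ is at most the integrand of $U$ at radius $r/9$. Hence
$$
W(S)\le W_E(S)\le U_E(S)\le9U(S),
$$
and Theorem 1 finishes the proof. $\square$

### A.3. Proof of Theorem 3

Until the last paragraph, all bounds and levels are the rounded ones. In particular, $L\le\log_b(1/u_{\min})+2$.

Let $S^*$ minimize $f+U$. If it has no certificate of positive level, then the empty design is also optimal. Otherwise, consider the run in which $L^*$ is the highest level of a certificate in $S^*$. Put
$$
C(S)=\sum_{q=(i,l)}a_q\rho_l(i,S).
$$
By (4), $U(S)\le C(S)+\sum_i\sum_{l>L^*}d_iw_lc_{i0}$, with equality at $S^*$. It therefore suffices to compare $f(S)+C(S)$ with $\mathrm{OPT}=f(S^*)+C(S^*)$.

Let $\bar F$ and $\bar C$ be the two parts of the optimal value of (5). The design $S^*$ gives a feasible solution of (5), so $\bar F+\bar C\le\mathrm{OPT}$. Also, $\sum_qa_qr_q\le4\bar C$.

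**Lemma 2.** *Step 2 has the following properties.*

*(a) If $q=(i,l)$ is assigned to $h$, then $c(i,h)\le4r_q$.*

*(b) Distinct hubs satisfy $c(h,h')>0$ and $\min\{R_h,R_{h'}\}\le c(h,h')$.*

*(c) $f(S_0)\le16\bar F$.*

*(d) $\rho_l(h,S_0)\le6\sigma_\nu$ for every node $\nu=(h,l)$.*

*Proof.* (a) This is clear if $q$ creates $h$. Otherwise some hub is within $2r_q$ of $i$, so the maximum in Step 2 is at least $-r_q$. Hence $r_q-c(i,h)/2\ge-r_q$.

(b) A new hub is at distance more than $2r_q$ from all the others, so its creation preserves the property. Suppose that $q$ raises $R_h$ from $R$ to $r_q>R$. For another hub $h'$, put $t=\min\{R_{h'},r_q\}$.

If $t\le R$, the minimum of the two radii has not changed. If $t>R$, then $t\ge2R$, because every radius is zero or a power of 2. The choice of $h$ gives $t-c(i,h')/2\le R-c(i,h)/2$. Therefore
$$
t/2\le t-R\le c(h,h')/2.
$$

(c) Let $q=(i,l)$ have $s_q>0$. By Markov's inequality, at least half of its mass in (5) is on certificates inside $B(i,r_q)$. Each of these costs at least $f(T_q)>s_q/2$, so it contains a site of cost greater than $s_q/4$. Thus
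$$
\sum_{j\in J\cap B(i,r_q):\,f_j>s_q/4}x_j\ge\frac12.
$$
Consider the requests that create hubs and have $s_q=2^k$. They are processed by increasing radius, so their balls $B(i,r_q)$ are disjoint. Their number is therefore at most $2\sum_{j:4f_j>2^k}x_j$.

Every request assigned to a hub has $s_q$ at most that of the request that created the hub. Consequently,
$$
f(S_0)\le2\sum_jx_j\sum_{k\in\mathbb Z:\,2^k<4f_j}2^k\le16\bar F.
$$

(d) By (a), the certificate $T_q$ opened for $h$ lies within $5r_q\le5R_h$ of $h$. So $\rho_l(h,S_0)\le5R_h$ for every $l\le\ell_h$. If $\sigma_\nu$ is finite, let $h'$ attain it. By (b), either $R_h\le\sigma_\nu$ or $R_{h'}\le\sigma_\nu$. In the first case, use the certificate of $h$. In the second, use that of $h'$, which has level at least $l$ and lies within $6\sigma_\nu$ of $h$. $\square$

**Lemma 3.** *Zones of distinct nodes of the same level are disjoint. If zones of different levels meet, the zone of lower level is contained in the other.*

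*Proof.* We first show by induction on $l$ that $Z_\nu\subseteq B(h,\sigma_\nu/3)$ for $\nu=(h,l)$. We may assume $\sigma_\nu<\infty$. Let $\nu'=(h',l')$ have lower level, and suppose that $Z_{\nu'}$ meets $B_\nu$.

If $h'=h$, then $\sigma_{\nu'}\le\sigma_\nu$ and induction applies. Otherwise put $t=c(h,h')$. Since $\ell_h\ge l'$, we have $\sigma_{\nu'}\le t$, so $Z_{\nu'}\subseteq B(h',t/3)$. The intersection gives $t\le\sigma_\nu/6+t/3$, that is, $t\le\sigma_\nu/4$. Hence
$$
Z_{\nu'}\subseteq B(h,4t/3)\subseteq B(h,\sigma_\nu/3).
$$

For distinct nodes $(h,l)$ and $(h',l)$, both values of $\sigma$ are at most $c(h,h')$, which is positive. Their zones are therefore disjoint.

For the second assertion, use induction on the higher level. Suppose that a lower zone $Z'$ meets $Z_\nu$. If $Z'$ meets $B_\nu$, it is included by definition. Otherwise it meets a zone $Z''$, also of lower level than $\nu$, that meets $B_\nu$. By induction and the first assertion, one of $Z'$ and $Z''$ contains the other. Only $Z''$ meets $B_\nu$, so $Z'\subseteq Z''\subseteq Z_\nu$. $\square$

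Among the nodes of higher level whose zones contain $Z_\nu$, call the lowest one the *parent* of $\nu$. This makes the nodes a rooted forest. By Lemma 3, the nodes whose zones contain a site $j$ form a path $N_j$, possibly empty, from some node to its root. Every such path has at most $L$ nodes.

**Lemma 4.** *An $\alpha$-approximate solution of the star problem gives a design with $f(S)+C(S)\le5524\,\alpha\,\mathrm{OPT}$.*

*Proof.* Put $C'(S)=\sum_{\nu=(h,l)}a_\nu\rho_l(h,S)$. Suppose that $S$ contains a certificate of level at least $L^*$, as both $S^*$ and $S_0$ do. By Lemma 2(a) and the Lipschitz property,
$$
|C(S)-C'(S)|\le4\sum_qa_qr_q\le16\bar C. \tag{6}
$$

Take the forest of Theorem 2 on $S^*$ and root each tree. Buy each $j\in S^*$ as a center, together with the link $(j,j)$ and the links from $j$ to its children. This costs at most $2f(S^*)$.

For each node $\nu=(h,l)$, one of these links gives a certificate $T$ of level at least $l$ with $\operatorname{rad}(h,T)\le9\rho_l(h,S^*)$. If $\operatorname{rad}(h,T)\le\sigma_\nu/6$, its center lies in $Z_\nu$ and the link can serve $\nu$. Otherwise use the default. By Lemma 2(d),
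$$
\rho_l(h,S_0)\le6\sigma_\nu\le36\operatorname{rad}(h,T)\le324\rho_l(h,S^*).
$$
The optimal value of the star problem is thus at most
$$
2f(S^*)+324\big(C(S^*)+16\bar C\big)\le5508\,\mathrm{OPT}.
$$

A star solution of value $\Lambda$ gives a design with $f(S)+C'(S)\le f(S_0)+\Lambda$. By Lemma 2(c) and (6),
$$
f(S)+C(S)\le16(\bar F+\bar C)+\Lambda\le5524\,\alpha\,\mathrm{OPT}.\qquad\square
$$

**Lemma 5.** *The star problem can be solved exactly in time $3^L$ times a polynomial. It can be approximated within $O(\log(2L))$ in deterministic polynomial time.*

*Proof.* **Exact solution.** For tables indexed by the subsets of a set of at most $L$ nodes, define
$$
(\phi*\psi)(A)=\min_{A'\subseteq A}\{\phi(A')+\psi(A\setminus A')\}.
$$
This convolution takes $O(3^L)$ operations. An empty convolution is 0 at $\emptyset$ and $\infty$ elsewhere.

For nonempty $A\subseteq N_j$, let $\phi_{jk}(A)$ be $f_{jk}$ plus the cost of serving all of $A$ by the link $(j,k)$, or $\infty$ if this is not allowed. Put $\phi_{jk}(\emptyset)=0$. Convolve these tables over $k$ and add $f_j$ to the entries with $A\ne\emptyset$. The result $\phi_j(A)$ is the least cost of serving $A$ from center $j$.

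Attach each site with $N_j\ne\emptyset$ to the lowest node of $N_j$. A node can then use only centers attached within its own subtree. For a set $A$ of proper ancestors of $\nu$, let $\Phi_\nu(A)$ be the least cost of serving $A$ and the whole subtree of $\nu$. Here only centers attached within that subtree may be bought, and only nodes of the subtree may use their defaults.

Convolve the tables $\phi_j$ of the sites attached to $\nu=(h,l)$ with the tables $\Phi$ of its children, and call the result $\Psi$. These tables use disjoint sets of centers, and their costs add. Hence
$$
\Phi_\nu(A)=\min\{\Psi(A\cup\{\nu\}),\ \Psi(A)+a_\nu\rho_l(h,S_0)\}.
$$
The optimal value is the sum of $\Phi_\nu(\emptyset)$ over the roots. Only polynomially many convolutions are needed, and backtracking recovers a solution.

**Approximate solution.** Use a linear relaxation with variables in $[0,1]$. Let $x_j$ represent centers, $x_{jk}$ links, $z_{\nu0}$ defaults, and $z_{\nu jk}$ the allowed assignments to links. The constraints are
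$$
z_{\nu0}+\sum_{j,k}z_{\nu jk}=1,\qquad z_{\nu jk}\le x_{jk}\le x_j,\qquad\sum_kz_{\nu jk}\le x_j.
$$
Let $G$ be the purchase cost of an optimal fractional solution. Call an option *good* for $\nu$ if its service cost is at most twice the fractional service cost of $\nu$. A node with a good default uses it. Every other node has mass at least $1/2$ on good links.

In one round, buy each center $j$ independently with probability $x_j$. If it is bought, buy each of its links independently with probability $x_{jk}/x_j$. Let $m_{\nu j}\le x_j$ be the mass of $\nu$ on good links from $j$. When $x_j>0$, one of those links is bought with probability at least
$$
x_j\big(1-e^{-m_{\nu j}/x_j}\big)\ge m_{\nu j}/2.
$$
So a node without a good default gets no good link with probability at most $e^{-1/4}$. After $t=\lceil4\ln(2L)\rceil$ independent rounds, this probability is at most $1/(2L)$.

For each node still unserved, buy a good link and its center, minimizing $f_j+f_{jk}$. This repair costs at most $2\sum_{j,k}z_{\nu jk}(f_j+f_{jk})$. Each center is available to at most $L$ nodes, so these bounds sum to at most $2LG$. The expected purchase cost is therefore at most $(t+1)G$, and the service cost is at most twice its fractional value.

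Charge every round and every repair separately. The expected charge is an explicit multilinear function of the probabilities of the independent coins, and it can be evaluated in polynomial time. The method of conditional expectations thus makes the rounding deterministic. $\square$

**Completion of the proof.** Rounding decreases $U$ by a factor of at most $b$, and $3^L\le9u_{\min}^{-\log_b3}$. Lemmas 4 and 5 give (i), and with $b=2$ they give (ii). For the original bounds and any design $S'$, Theorem 1 now yields
$$
f(S)+W(S)\le f(S)+U(S)\le\lambda\big(f(S')+U(S')\big)\le\lambda\gamma(S')\big(f(S')+W(S')\big).\qquad\square
$$

### A.4. Proof of Theorem 4

We use four published results.

1. For every $\varepsilon>0$, it is NP-hard to approximate set cover on $m$ elements within $(1-\varepsilon)\ln m$ (Dinur and Steurer 2014).
2. Consider constraint satisfaction instances with $k$ variables over an alphabet given in the input, and with one constraint on every pair of variables. Under Gap-ETH, for any function $g$, no algorithm with running time $g(k)$ times a polynomial distinguishes satisfiable instances from those in which every assignment satisfies less than a fraction $2^{(\log k)^{3/4}}/k$ of the constraints (Dinur and Manurangsi 2018, Theorem 2).
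3. Unless NP = ZPP, for every $\eta\in(0,1/2)$, no polynomial-time algorithm distinguishes $n$-vertex graphs with independence number at most $n^\eta$ from those with fractional chromatic number at most $n^\eta$ (Feige and Kilian 1998).
4. Given triples of distinct Boolean variables, it is NP-complete to decide whether some assignment gives both values within every triple (Lovász 1973).

**A construction for (i) and (ii).** Let $\mathcal A_1,\dots,\mathcal A_m$ be nonempty families of nonempty subsets of a set $J_0$. A *cover* is a subset of $J_0$ that contains a member of every family. Fix an integer $K\ge2$, and build the following instance with zero lower bounds.

- One customer is at 0, with demand $d$ and penalty $K^{m+1}$.
- Each $j\in J_0$ is a site at 0, with cost 1 and $u_j=1/K$.
- For $t=1,\dots,m$, a free site $e_t$ is at $K^t$, with upper bound $K^{-t}$.
- For each $A\in\mathcal A_t$, the joint disruption of $A\cup\{e_t\}$ has upper bound $K^{-t-1}$.

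Suppose that $S$ contains a cover and all the free sites. The unit cost exceeds $r$ with probability at most $1/K$ for $r<K$, and at most $K^{-t-1}$ for $K^t\le r<K^{t+1}$. Hence
$$
W(S)\le(m+1)d. \tag{7}
$$

Suppose instead that $S$ contains no member of $\mathcal A_t$. Disrupt $(S\cap J_0)\cup\{e_1,\dots,e_t\}$ with probability $K^{-t}$, and disrupt nothing otherwise. The marginal bounds hold, as do the joint bounds with index below $t$. No constrained joint event with index at least $t$ occurs. In the disruption scenario the unit cost is at least $K^{t+1}$, so
$$
W(S)\ge dK. \tag{8}
$$

**Part (i).** Given a set cover instance, let $J_0$ be its sets. Let $\mathcal A_t$ consist of the singletons $\{j\}$ such that set $j$ contains element $t$. Every specified pairwise bound is the product of its marginal bounds, so case (A) holds with $\delta=1$.

Take $d=1/(m(m+1))$ and $K=m^2(m+1)$. By (7), the optimal value is at most $1+1/m$ times the minimum cover size. Any design yields a cover whose size is at most the cost of the design. Indeed, if $S\cap J_0$ is not a cover, that cost is at least $m$ by (8), and we can choose one set for each element. Finally,
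$$
\ln\ln(1/u_{\min})=\ln\big((m+1)\ln K\big)=(1+o(1))\ln m.
$$
Result 1 gives the claim.

**Part (ii).** Start from an instance in result 2, which we may assume has no empty constraint. Let $J_0$ consist of the pairs (variable, value). For each of the $m=\binom k2$ constraints, let $\mathcal A_t$ list the two-element subsets of $J_0$ that satisfy it. Take $d=1/(m+1)$ and $K=k^2(m+1)$. Then $u_{\min}$ depends only on $k$, and $\ln(1/u_{\min})=O(k^2\log k)$.

If the instance is satisfiable, the optimal value is at most $k+1$. For large $k$, the supposed algorithm returns a design of cost at most $2k^{3/2-\varepsilon}<k^2$. By (8), it contains a cover of at most that size.

Conversely, let a cover $H$ contain $n_a\ge1$ values of variable $a$. Choose one of them uniformly and independently for each variable. By two applications of the arithmetic-geometric mean inequality, the expected fraction of satisfied constraints is at least
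$$
\frac1m\sum_{a<a'}\frac1{n_an_{a'}}\ge\Big(\prod_an_a\Big)^{-2/k}\ge\Big(\frac{k}{|H|}\Big)^2.
$$
In the second case of result 2, every cover therefore has size at least $k^{3/2-o(1)}$. The algorithm would distinguish the two cases for large $k$, and bounded $k$ can be handled by enumeration. This contradicts result 2.

**Part (iii).** Let $G$ be a graph on $\{1,\dots,n\}$. For each vertex $v$, place a customer at $3v$ with unit demand and penalty $3n$, and create three sites:

- a free site $j_v$ at $3v$, with upper bound 1;
- a free site at $3v+1$, with upper bound 0;
- a site of cost $1/\lceil\sqrt n\rceil$ at $3v$, with upper bound 0.

Put $u_{j_vj_{v'}}=0$ for each edge $vv'$, and let all lower bounds be zero. We may assume that all free sites are open. If $X$ is the set of vertices whose third site is open, the total cost is
$$
|X|/\lceil\sqrt n\rceil+\alpha(G-X),
$$
where $\alpha$ denotes the independence number.

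If $\alpha(G)\le n^\eta$, the optimal value is at most $n^\eta$, while every $X$ with $|X|\ge n/2$ costs at least $\sqrt n/4$. If the fractional chromatic number is at most $n^\eta$, every $X$ with $|X|<n/2$ costs at least $n^{1-\eta}/2$, while the optimal value is at most $\sqrt n$. A ratio below $n^{1/2-\eta}/4$ would distinguish these cases by the size of $X$. Apply result 3 with $\eta<\varepsilon$.

**Part (iv).** Take an instance of result 4 with $n$ variables, each occurring in some triple. Define a reference distribution of binary indicators as follows. A storm indicator equals 1 with probability $1/8$. Without a storm, all indicators are 0. In a storm, the variables are independent fair bits, and each triple $\{x,y,z\}$ has four gate indicators
$$
g_1=x\wedge y,\qquad g_2=\neg(g_1\wedge z),\qquad g_3=x\vee y,\qquad g_4=g_3\vee z.
$$
Thus $g_2=g_4=1$ exactly when the triple contains both values.

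Create a free site for every indicator, disrupted when the indicator is 1. Prescribe the exact reference marginals. For each gate, also prescribe the exact joint probability of every pair among its output, its two inputs and the storm indicator.

Each prescribed event has probability at least $1/8$ in a storm, and hence at least $1/64$ overall. All marginals are at most $1/8$. So $u_{jk}\ge u_ju_k$ and $u_{\min}\ge1/64$. The reference distribution shows that $P$ is nonempty.

Under any distribution in $P$, an indicator equals 1 only in a storm, because its marginal equals its joint probability with the storm indicator. Given a storm, the first two moments at each gate are those of the reference distribution. The polynomial
$$
\xi_1\xi_2-2\xi_1\xi_3-2\xi_2\xi_3+3\xi_3
$$
is nonnegative on $\{0,1\}^3$ and vanishes exactly when $\xi_3=\xi_1\wedge\xi_2$. Each gate has this form after complementing some of its arguments. Its polynomial has conditional expectation zero, so every gate is correct almost surely in a storm.

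Place one customer at 0, with unit demand and penalty 1. Place all sites $g_2$ and $g_4$ at 0 and the other sites at 1. Finally, add a site at 0 with upper bound 0 and cost $2^{-n-|J|-4}$, where $|J|$ counts this site too. We may again assume that all free sites are open.

If no valid assignment exists, the optimal value is zero, and the algorithm must leave the added site closed. If a valid assignment exists, leaving it closed costs at least $2^{-n-3}$ under the reference distribution. This exceeds $2^{|J|}$ times the optimal value, so the algorithm must open it. The algorithm would therefore decide an NP-complete problem. $\square$

## Appendix B: Supplementary Discussions

### B.1. Bounds on the Padding Parameter

Let $V$ lie in the Euclidean plane, or on a sphere with great circle distance, and put $R=\Delta/2$. For nonempty $X\subseteq V$, consider the centers $z$ whose disk of radius $R$ meets $V$ exactly in $X$. Let $y_X$ be the area of this set of centers, divided by the area of such a disk.

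The weights of the sets containing $v$ sum to 1, and they describe a center chosen uniformly within distance $R$ of $v$. For such a center, $c(v,V\setminus X)\ge R-c(v,z)$. Moreover,
$$
\operatorname{Prob}(c(v,z)\le r)\ge(r/R)^2\qquad\text{for }0\le r\le R.
$$
In the plane this is an equality. On the unit sphere the probability is $\sin^2(r/2)/\sin^2(R/2)$, and the inequality follows from the concavity of the sine. Hence the second sum in (3) is at least $\int_0^R(r/R)^2\,dr=\Delta/6$, and $\beta\le6$.

For other metrics, suppose that for each $\Delta$ there is a random partition into sets of diameter at most $\Delta$ that keeps each ball $B(v,\Delta/t)$ in one part with probability at least $1/2$, where $t\ge1$. Let $y_X$ be the probability that $X$ is a part. These weights give $\beta\le2t$. Such partitions exist with $t=O(1)$ for shortest-path metrics of planar graphs (Klein et al. 1993), with $t$ of the order of the doubling dimension (Gupta et al. 2003), and with $t=O(\log|V|)$ for all metrics (Bartal 1996).

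### B.2. The Number of Cross Moments Cannot Be Reduced

Use the construction in Appendix A.4 with $J_0=\{j\}$, with $\mathcal A_t=\{\{j\}\}$ for all $t$, and with all $m+1$ sites open. This is an instance of case (A) on a line, and exactly $|S|-1$ pairs are constrained. By (7), $W(S)\le(m+1)d$. If the bound on $\{j,e_t\}$ is discarded, the distribution used for (8) becomes feasible, and the worst-case cost is at least $dK$. Since $K$ is arbitrary, no selection of fewer than $|S|-1$ pairs gives a bounded ratio.
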